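\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A threshold for almost sure identification of a source]{A Gevrey threshold for almost sure identification of the source function in a parabolic equation from partial boundary measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study whether boundary measurements determine the factor $F$ in the equation $a(x)u_t-\Delta u=F(x)G(x,t)$ for a typical known function $G$. The equation is posed in a bounded Lipschitz domain of $\R^N$, $N\ge2$, with zero initial and Neumann data, and $a$ is bounded between positive constants. We take $G$ to be a fixed function in $L^2(0,T;L^\infty)$ plus an explicit smooth Gaussian field of Gevrey order $\sigma$ in $x$. If $\sigma>1+1/N$, then almost surely every compactly supported source can be made exactly invisible from the whole boundary by a smooth change of $F$ in a thin surrounding layer. If $1<\sigma<1+1/N$, the coefficient $a$ is real analytic, and the fixed part of $G$ is also of Gevrey order $\sigma$ in $x$, then almost surely the measurement on any open part of the boundary determines every $F\in L^2$. The case $\sigma=1+1/N$ is not decided. Consequences for Tikhonov regularization and the conjugate gradient method are derived.
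\end{abstract}

\maketitle

\section{Introduction}
An inverse source problem asks for the cause of a diffusion process when only its effect on the boundary can be observed. Regularization produces an approximate answer from any data, but this answer can be trusted only if the data determine the source. In this paper, we examine this requirement for a source whose known factor depends on both space and time.

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain, let $\partial_1\Omega$ be a nonempty relatively open part of $\partial\Omega$, and put $\Omega_T=\Omega\times(0,T)$. We consider
\begin{equation}\label{prb1}
\begin{cases}
a(x)\partial_tu-\Delta u=F(x)G(x,t), &(x,t)\in\Omega_T,\\
u(x,0)=0, &x\in\Omega,\\
\partial_\nu u=0, &(x,t)\in\partial\Omega\times(0,T).
\end{cases}
\end{equation}
The functions $a$ and $G$ are known, and $F$ is to be found from
\begin{equation}\label{prb2}
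u(x,t)=\widetilde u(x,t),\qquad (x,t)\in\partial_1\Omega\times(0,T).
\end{equation}

Problems of this type arise in the detection of heat sources and pollutants (see \cite{Is}). Sharma, Beilina and Sakthivel \cite{SBS} treated \eqref{prb1}--\eqref{prb2} for general $G\in L^2(0,T;L^\infty(\Omega))$ by minimizing a Tikhonov functional. They obtained uniqueness and local stability of the regularized minimizer, and observed in computations that the quality of the reconstruction depends strongly on the initial guess. Their stability constant blows up as the regularization parameter tends to zero, so their results do not say whether \eqref{prb2} determines $F$. Both $F$ and $\widetilde u$ depend on $N$ variables, and it is natural to expect that it does, at least for most $G$.

Let us review what is known. If $G=g(t)$, uniqueness and logarithmic stability hold under mild conditions on $g$; see \cite{CY,KLY}, and \cite{LLZ} for thin observation sets. Uniqueness can fail for a sum of two such sources with two unknown spatial factors \cite{De}. For general $G(x,t)$, the method of Bukhgeim and Klibanov \cite{BK} gives uniqueness and Lipschitz stability \cite{IY98} if $u(\cdot,t_0)$ is also measured in all of $\Omega$ at a time $0<t_0<T$ at which $G$ does not vanish. Problem \eqref{prb1}--\eqref{prb2} is the case $t_0=0$, to which this method does not apply. For the related coefficient problem with $t_0=0$, uniqueness was obtained by transformation to a hyperbolic equation under geometric conditions \cite{Kl,IY22}, and to an elliptic equation for very smooth initial values \cite{IY23}. The case $t_0=0$ is described as open in general in \cite{IY22,IY23}, and the source theorem of \cite{IY22} concerns $G=g(t)$. We know of no published counterexample with a smooth positive $G$, nor of a uniqueness theorem for \eqref{prb1}--\eqref{prb2} with typical non-separable $G$. Random inputs have been used to identify coefficients from a single measurement \cite{HLO,Rand}, which supports the expectation that a random $G$ is favourable.

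In the present work we take $G=G_0+R_\sigma$, where $G_0$ is fixed and $R_\sigma$ is the $C^\infty$ Gaussian field \eqref{field}, of Gevrey order $\sigma$ in $x$. The realization of $G$ is known to the observer. It turns out that counting variables is misleading, because time counts twice in a parabolic equation. At accuracy $e^{-m}$, the field outside a source carries about $m^{N+1}$ numbers, while $G$ couples about $m^{\sigma N}$ Fourier modes of $F$ to them. This suggests a transition at $\sigma=1+1/N$, and we prove that it occurs. Our main results are the following.
\begin{itemize}
\item Let $\sigma>1+1/N$, let $a$ be measurable and bounded between positive constants, and let $G_0\in L^2(0,T;L^\infty(\Omega))$. Almost surely, every compactly supported source can be cancelled near the whole boundary by a smooth change of $F$ in a thin layer. Hence the data place no restriction on $F$ in any given compact subset of $\Omega$ (Theorem \ref{non}). This includes positive functions $G$ arbitrarily close to $1$ in $C^\infty$.
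\item Let $1<\sigma<1+1/N$, let $a$ be real analytic and positive near $\overline\Omega$, and let $G_0$ be of Gevrey order $\sigma$ in $x$ and square integrable in $t$. Almost surely, the data on any $\partial_1\Omega$ determine every $F\in L^2(\Omega)$, even if the initial value is unknown (Theorem \ref{uni}). No non-vanishing condition on $G$ and no geometric condition is needed.
\item In the first case, with $G_0$ continuous, every weak limit of unconstrained Tikhonov minimizers or conjugate gradient iterates differs from the initial guess by a function continuous in $\Omega$. A jump that is missing from the initial guess is never recovered (Corollary \ref{tik}).
\end{itemize}
The exceptional null sets do not depend on $F$. Since $G_0$ is arbitrary in its class, these are statements about almost every $G$ in the sense of prevalence \cite{HSY}.

Both theorems compare a covering number with a small-ball probability, as in embedding theorems \cite{HK}. Sorting vectors by their sparsity is an idea from random matrix theory \cite{RV}. Entropy bounds obtained by iterating a small gain of regularity are used in \cite{KRS} to prove instability. We need a bound with one dimension saved, as in the dimension estimates for harmonic functions \cite{CM,Li}, and proportional to the set where the solution is not small. The uniqueness proof uses an analytic WKB construction (cf.\ \cite{Sj}) and a variant of Cartan's lemma. We prove the versions that we need.

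The paper is organized as follows. Section \ref{sec:analysis} contains the analysis of the adjoint problem and the two main theorems. Section \ref{sec:rec} gives the consequences for reconstruction, and Section \ref{sec:concl} concludes.

\section{Mathematical Analysis of the Adjoint Problem and Inverse Problem}\label{sec:analysis}
\subsection{Function Spaces and the Random Factor}
After a translation and a scaling of $x$ and $t$, which multiply $a$ and $F$ by constants, we assume that
\[
T=2\pi,\qquad \overline\Omega\subset(0,2\pi)^N .
\]
Sources are real valued. Solutions of \eqref{prb1} are weak solutions in $L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$. We write $Q(z,r)=\{x:|x-z|_\infty<r\}$ and $\cas s=\cos s+\sin s$. The functions $\cas(n\cdot x)$, $n\in\Z^N$, form an orthogonal basis of $L^2((0,2\pi)^N)$.

For $\sigma>1$, let $X^\sigma$ consist of the functions $G=\sum_nG^{(n)}(t)\cas(n\cdot x)$ such that
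\[
\|G^{(n)}\|_{L^2(0,T)}\le Ce^{-c|n|^{1/\sigma}}\quad\text{for some }C,c>0 .
\]
Multiplication by a Gevrey cutoff shows that any function with $\|\partial_x^\alpha G\|_{L^2(0,T;L^\infty)}\le C^{|\alpha|+1}\alpha!^\sigma$ on a neighbourhood of $\overline\Omega$ agrees on $\Omega_T$ with an element of $X^\sigma$.

Let $\xi_{n,k}$ be independent standard real Gaussian variables, and define
\begin{equation}\label{field}
R_\sigma(x,t)=\sum_{n\in\Z^N}\sum_{k\in\Z}e^{-|n|^{1/\sigma}}\beta_k\,\xi_{n,k}\cas(n\cdot x)\cas(kt),\qquad
\beta_k=(|k|+3)^{-\log\log(|k|+3)} .
\end{equation}
Almost surely $|\xi_{n,k}|\le C(1+|n|+|k|)$, so that $R_\sigma\in C^\infty(\R^{N+1})\cap X^\sigma$. Throughout this section $G=G_0+R_\sigma$, where $G_0$ is not random. We use one of the following assumptions.

\begin{assumption}\label{A1}
$\sigma>1+1/N$, the function $a$ is measurable with $0<a_{\min}\le a\le a_{\max}$, and $G_0\in L^2(0,T;L^\infty(\Omega))$.
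\end{assumption}

\begin{assumption}\label{A2}
$1<\sigma<1+1/N$, the function $a$ is positive and real analytic on a domain $\widetilde\Omega$ with $\overline\Omega\subset\widetilde\Omega\Subset(0,2\pi)^N$, and $G_0\in X^\sigma$.
\end{assumption}

\subsection{Entropy Estimate for the Adjoint Problem}
For an open set $D\subset\Omega$, let $\mathcal S(D)$ be the space of bounded real local weak solutions of
\[
a\,\partial_t\lambda+\Delta\lambda=0\ \text{ in }D\times(0,\infty),\qquad \lambda=0\ \text{ for }t\ge T .
\]
We put
\[
\lambda^*(x)=\sup_{t>0}|\lambda(x,t)|,\qquad Y_\lambda(x)=\int_0^TG(x,t)\lambda(x,t)\,dt .
\]
Local weak solutions are locally bounded and H\"older continuous, by the De Giorgi--Nash--Moser theory in the form given in \cite{PE,St}. The estimates hold up to $t=0$, since the equation is solved backward in time. Precisely, there are $C_0$ and $\alpha\in(0,1)$, depending only on $N,a_{\min},a_{\max}$, such that
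\begin{equation}\label{holder}
|\lambda(x,t)-\lambda(x',t')|\le C_0\Big(\frac{|x-x'|_\infty+|t-t'|^{1/2}}{r}\Big)^{\alpha}\sup_{Q(x,r)}\lambda^*
\end{equation}
whenever $\lambda\in\mathcal S(D)$, $Q(x,r)\subset D$, $|x-x'|_\infty\le r/2$ and $t,t'>0$. In particular, $\lambda^*$ is continuous. We also have the maximum principle
\begin{equation}\label{max}
\sup_{D'}\lambda^*=\sup_{\partial D'}\lambda^*\qquad\text{for open }D'\Subset D .
\end{equation}

\begin{Lemma}\label{entropy}
There are $\kappa,C>0$, depending only on $N,a_{\min},a_{\max}$, with the following property. Let $Q=Q(z,r)\subset\Omega$ and $Q'=Q(z,r-\rho)$, where $0<\rho<r\le1$. Let $M\ge1$ be an integer, $0<h\le\kappa\rho/M$ and $J\ge0$. Let $\mathcal A$ be the set of all $\lambda\in\mathcal S(Q)$ such that $\lambda^*\le1$ and
\[
\#\{y\in h\Z^N\cap Q:\ \lambda^*(y)>2^{-M-1}\}\le J .
\]
Then $\mathcal A$ can be divided into at most $h^{-N}\exp\big(CJh^N(M/\rho)^{N+2}\big)$ classes so that two members of one class differ by at most $2^{1-M}$ on $Q'\times(0,T)$. If $J=0$, then $\lambda^*\le2^{1-M}$ on $Q'$ for every $\lambda\in\mathcal A$.
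\end{Lemma}

\begin{proof}
Choose $\kappa<1/4$ with $C_0(2\kappa)^\alpha\le1/4$. Let $b$ be the largest integer multiple of $h$ not exceeding $\kappa\rho/M$, so that $b\ge\kappa\rho/(2M)$. The lattice $h\Z^N$ is the union of $(b/h)^N$ cosets of $b\Z^N$. For each $\lambda\in\mathcal A$, choose a coset in which the set $Z$ of points of $Q$ with $\lambda^*>2^{-M-1}$ has at most $q=J(h/b)^N$ elements. We first divide $\mathcal A$ according to this coset and the set $Z$. This gives at most $h^{-N}(1+(3/b)^N)^q$ classes.

Put $Q_i=Q(z,r-i\rho/M)$. We refine the classes so that, after $i$ steps, two members of a class differ by at most $2^{1-i}$ on $Q_i\times(0,\infty)$. This holds for $i=0$. Suppose that it holds for some $i<M$, and let $Z_i$ consist of the points of $Z$ within sup-distance $b$ of $\partial Q_{i+1}$. At a point $(y,t')$ with $y\in Z_i$ and $t'\in b^2\mathbb N\cap(0,T]$, the values taken by one class lie in an interval of length $2^{1-i}$. Cut each of these intervals into four equal parts and divide the class accordingly. This produces at most $4^{\#Z_i\,T/b^2}$ subclasses.

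Let $v$ be the difference of two members of a subclass, and let $x\in\partial Q_{i+1}$ and $t>0$. Take $y$ in the chosen coset and a positive $t'\in b^2\mathbb N$ with $|x-y|_\infty\le b$ and $|t-t'|\le b^2$. Then $|v(y,t')|\le2^{-1-i}$. For $y\in Z$ this holds by construction, and for $y\notin Z$ we have $|v(y,t')|\le2^{-M}$. Applying \eqref{holder} in $Q(x,\rho/M)\subset Q_i$, we get
\[
|v(x,t)|\le2^{-1-i}+C_0(2\kappa)^\alpha2^{1-i}\le2^{-i}.
\]
By \eqref{max} the same bound holds in $Q_{i+1}$, which completes the step.

The sets $Z_i$ are disjoint, because $2b<\rho/M$. Thus all $M$ steps together multiply the number of classes by at most $4^{qT/b^2}$. The total is at most $h^{-N}\exp(Cqb^{-2})$, as claimed. If $J=0$, we may use the same coset for all $\lambda$. Then there is only one class, and it contains $0$.
\end{proof}

\subsection{Observability for the Adjoint Problem}
In this subsection Assumption \ref{A1} holds. Fix $\eps\in(0,1)$ and an integer $p$ such that
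\begin{equation}\label{par1}
\sigma N>N+1+(N+3)\eps,\qquad p\eps>\sigma N .
\end{equation}
For a large integer $m$, put
\[
B=\lceil m^\sigma\rceil,\quad h=\frac{2\pi}{2B+1},\quad M_i=\lceil m(\log m)^{2i+1}\rceil\ \ (0\le i\le p+1),\quad \varrho=e^{-M_{p+1}} .
\]
Fix $\eta\in C_c^\infty(Q(0,1))$ with $\eta\ge0$ and $\int\eta=1$, and let $\eta_{m,y}(x)=\varrho^{-N}\eta((x-y)/\varrho)$.

\begin{Lemma}\label{local}
Almost surely there is $m_0$ such that the following holds for all $m\ge m_0$. If $Q(x_0,3m^{-\eps})\subset\Omega$ and $\lambda\in\mathcal S(Q(x_0,3m^{-\eps}))$ satisfies $\lambda^*\le1$ and $\lambda^*(x_0)\ge e^{-m}$, then
\[
\Big|\int\eta_{m,y}Y_\lambda\,dx\Big|\ge2^{-M_p}\qquad\text{for some }y\in h\Z^N\cap Q(x_0,2m^{-\eps}).
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: reduction to finitely many solutions.} Put $\rho=m^{-\eps}/(p+2)$. By \eqref{par1} we have $\sigma>1+\eps$, so $h\le\kappa\rho/M_p$ for large $m$. Choose $z\in h\Z^N$ with $|z-x_0|_\infty\le h$. For $0\le i\le p$, define
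\[
Q_i=Q(z,(i+2)\rho),\qquad \mathcal Z_i(\lambda)=\{y\in h\Z^N\cap Q_i:\ \lambda^*(y)>2^{-M_i-1}\}.
\]
Then $x_0\in Q(z,\rho)$ and $Q_p\subset Q(x_0,2m^{-\eps})$. Since $2^{1-M_0}<e^{-m}$, the last assertion of Lemma \ref{entropy} shows that $\mathcal Z_0(\lambda)\ne\emptyset$. The sets $\mathcal Z_i(\lambda)$ increase with $i$, and $\#\mathcal Z_p(\lambda)\le(2B+1)^N<m^{p\eps}$. Hence there are $i<p$ and $J\ge1$ such that
\begin{equation}\label{type}
\#\mathcal Z_i(\lambda)=J,\qquad \#\mathcal Z_{i+1}(\lambda)\le m^\eps J .
\end{equation}

Fix $(z,i,J)$ and write $M=M_{i+1}$. Consider the set of all $\lambda\in\mathcal S(Q_p)$ with $\lambda^*\le1$ that satisfy \eqref{type}. This set is not random. By Lemma \ref{entropy} we can select representatives in it so that every member is within $2^{1-M}$ of a representative on $Q_i\times(0,T)$. By \eqref{par1}, the number of representatives is at most
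\begin{equation}\label{count}
h^{-N}\exp\big(CJm^{(N+3)\eps-\sigma N}M^{N+2}\big)\le2^{JM/20}
\end{equation}
for large $m$, uniformly in $(z,i,J)$.

\emph{Step 2: one representative.} Extend $G_0$ by zero outside $\Omega$ and set
\[
W_y(\lambda)=\int_0^T\Big(\int\eta_{m,y}(x)G_0(x,t)\,dx+R_\sigma(y,t)\Big)\lambda(y,t)\,dt .
\]
Let $\lambda'$ be a representative, let $y$ range over $\mathcal Z_i(\lambda')$, and put $\lambda'_{y,k}=\int_0^T\lambda'(y,t)\cas(kt)\,dt$. For $y,y'\in h\Z^N\cap\Omega$ we have
\[
\sum_{|n|_\infty\le B}\cas(n\cdot y)\cas(n\cdot y')=(2B+1)^N\delta_{yy'} .
\]
Keeping only the terms with $|n|_\infty\le B$ in the variance, we obtain for real $c_y$
\begin{equation}\label{var}
\operatorname{Var}\sum_yc_yW_y(\lambda')\ge e^{-Cm}\sum_yc_y^2\sum_k\beta_k^2(\lambda'_{y,k})^2 .
\end{equation}

By \eqref{holder} in $Q(y,\rho)$, there is a subinterval of $(0,T)$ of length $2^{-CM_i}$ on which $\lambda'(y,\cdot)$ has one sign and modulus at least $2^{-M_i-2}$. The Fej\'er kernel of order $k_0$ has mass at most $C/(k_0s)$ outside $[-s,s]$. So, for some $k_0\le2^{C'M_i}$, the Fej\'er mean of $\lambda'(y,\cdot)$ at the midpoint of this interval has modulus at least $2^{-M_i-3}$. It follows that $|\lambda'_{y,k}|\ge c2^{-M_i}/k_0$ for some $|k|\le k_0$. For this $k$ we have $\beta_k\ge e^{-CM_i\log M_i}$.

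Since $m+M_i\log M_i=o(M)$, \eqref{var} shows that the Gaussian vector $(W_y(\lambda'))_y\in\R^J$ has covariance matrix at least $2^{-M/2}I$. Its density is therefore at most $(2\pi)^{-J/2}2^{JM/4}$, whatever its mean. Hence
\begin{equation}\label{small}
\mathbb P\Big(\max_{y\in\mathcal Z_i(\lambda')}|W_y(\lambda')|\le2^{-M/2}\Big)\le2^{-JM/4}.
\end{equation}

\emph{Step 3: all solutions.} By \eqref{count} and \eqref{small}, the probability that the event in \eqref{small} occurs for some $(z,i,J)$ and some representative is at most $p(2B+1)^N\sum_{J\ge1}2^{-Jm/5}$. This is summable in $m$. By the Borel--Cantelli lemma, almost surely none of these events occurs for large $m$.

Now let $\lambda$ be as in the statement and let $\lambda'$ be its representative. Choose $y\in\mathcal Z_i(\lambda')$ with $|W_y(\lambda')|>2^{-M/2}$. Put $\Theta=\|G_0\|_{L^1(0,T;L^\infty)}+T\|R_\sigma\|_{C^1}$, which is finite almost surely. Using \eqref{holder} in $Q(y,m^{-\eps})$ for the second inequality, we have
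\[
|W_y(\lambda)-W_y(\lambda')|\le\Theta2^{1-M},\qquad
\Big|\int\eta_{m,y}Y_\lambda\,dx-W_y(\lambda)\Big|\le C\Theta(\varrho m^\eps)^\alpha .
\]
Both bounds are $o(2^{-M/2})$, uniformly in $\lambda$. Since $M\le M_p$, the lemma follows.
\end{proof}

The next result says that the single time average $Y_\lambda$, observed in a thin layer, controls the whole adjoint solution inside the layer.

\begin{Theorem}\label{obs}
Suppose that Assumption \ref{A1} holds. Almost surely, for every open $D\subset\Omega$ and every compact $E\subset D$ there are functions $\psi_j\in C_c^\infty(D\setminus E)$ such that $\sum_j\|\psi_j\|_{C^l}<\infty$ for all $l$, and
\begin{equation}\label{obsin}
\sup_E\lambda^*\le\sup_j\Big|\int_D\psi_jY_\lambda\,dx\Big|\qquad\text{for all }\lambda\in\mathcal S(D).
\end{equation}
\end{Theorem}

\begin{proof}
We work on the event of Lemma \ref{local}. Let $d(x)$ be the sup-distance from $x$ to $\R^N\setminus D$, and put $q=2/\eps+1/2$. Fix $d_0>0$ with $2d_0<\min_Ed$ and $d_0^{-2/\eps}\ge m_0$. We also take $d_0$ sufficiently small in terms of $\eps$.

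Let $\lambda\in\mathcal S(D)$ with $\sup_E\lambda^*>0$. As $\lambda$ is bounded, the function $\lambda^*e^{-d^{-q}}$ attains its maximum over $\{0<d\le d_0\}$ at some point $x_0$. Write $s=d(x_0)$ and $m=\lceil s^{-2/\eps}\rceil$. By \eqref{max} on $\{d>d_0\}$,
\begin{equation}\label{gain}
\lambda^*(x_0)\ge\exp(s^{-q}-d_0^{-q})\sup_E\lambda^*\ge\exp\big((m-1)^{1+\eps/4}-d_0^{-q}\big)\sup_E\lambda^* .
\end{equation}
Since $m^{-\eps}\le s^2$, the cube $Q(x_0,3m^{-\eps})$ lies in $\{s-3s^2<d<2d_0\}$. By \eqref{max} on $\{d>s-3s^2\}$ and the choice of $x_0$, we have in this cube
\[
\lambda^*\le\lambda^*(x_0)\exp\big((s-3s^2)^{-q}-s^{-q}\big)\le\lambda^*(x_0)\exp(Cs^{1/2}m)\le e^m\lambda^*(x_0).
\]
Lemma \ref{local}, applied to $\lambda/(e^m\lambda^*(x_0))$, gives a point $y$ with $|\int\eta_{m,y}Y_\lambda|\ge2^{-M_p}\lambda^*(x_0)$. In view of \eqref{gain}, inequality \eqref{obsin} holds when the $\psi_j$ enumerate the functions
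\[
2^{M_p}\exp\big(d_0^{-q}-(m-1)^{1+\eps/4}\big)\,\eta_{m,y},\qquad m\ge m_0,\quad y\in h\Z^N,
\]
that are supported in $\{0<d<2d_0\}$. For each $m$ there are $O(m^{\sigma N})$ of them. Moreover $2^{M_p}\|\eta_{m,y}\|_{C^l}\le\exp(C_lm(\log m)^{2p+3})$, so their $C^l$ norms are summable.
\end{proof}

\subsection{Non-uniqueness for the Inverse Problem}

\begin{Theorem}\label{non}
Suppose that Assumption \ref{A1} holds. Almost surely, $G=G_0+R_\sigma$ has the following property. Let $D\Subset\Omega$ be open and let $E\subset D$ be compact. For every $f\in L^2(\Omega_T)$ vanishing outside $E\times(0,T)$ there is a function $\mathcal Cf\in C_c^\infty(\Omega)$, depending linearly on $f$, such that
\begin{enumerate}
\item[(i)] $\mathcal Cf=0$ outside $D\setminus E$, and $\|\mathcal Cf\|_{C^l}\le C_l\|f\|_{L^1(\Omega_T)}$ for all $l$, with $C_l$ independent of $f$;
\item[(ii)] the solution of \eqref{prb1} with right-hand side $f(x,t)+(\mathcal Cf)(x)G(x,t)$ vanishes in $(\Omega\setminus\overline D)\times(0,T)$.
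\end{enumerate}
In particular, every $F_1\in L^2(E)$ is the restriction to $E$ of a source $F\in L^2(\Omega)$ for which the solution of \eqref{prb1} vanishes near $\partial\Omega\times(0,T)$.
\end{Theorem}

\begin{proof}
Take the functions $\psi_j$ of Theorem \ref{obs}, and define $\Psi:\mathcal S(D)\to\ell^2$ by $\Psi\lambda=(\int\psi_jY_\lambda)_j$. By \eqref{obsin}, the functional $\Psi\lambda\mapsto-\int_{\Omega_T}f\lambda$ is well defined on $\Ran\Psi$ and has norm at most $\|f\|_{L^1}$. Let $(c_j)\in\overline{\Ran\Psi}$ be its Riesz representative, and put $\mathcal Cf=\sum_jc_j\psi_j$. Then (i) holds, and
\begin{equation}\label{orth}
\int_0^T\!\!\int_D(f+G\,\mathcal Cf)\lambda\,dx\,dt=0\qquad\text{for all }\lambda\in\mathcal S(D).
\end{equation}

Given $g\in C_c^\infty((\Omega\setminus\overline D)\times(0,T))$, solve $-a\partial_t\lambda-\Delta\lambda=g$ in $\Omega_T$ with $\partial_\nu\lambda=0$ and $\lambda(\cdot,T)=0$. By comparison, $|\lambda|\le T\|g\|_\infty/a_{\min}$. So $\lambda$, extended by zero for $t>T$, belongs to $\mathcal S(D)$. If $u$ is the solution in (ii), integration by parts and \eqref{orth} give $\int_{\Omega_T}ug=0$. This proves (ii). For the last assertion, extend $F_1$ by zero and take $F=F_1+\mathcal C(F_1G)$.
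\end{proof}

\begin{Remark}
Apply the theorem with the constants $G_0=j\in\mathbb N$ and divide by $j$. Almost surely, its conclusion holds for all the functions $G=1+R_\sigma/j$. They converge to $1$ in $C^\infty$ and are positive for large $j$. So smoothness and positivity of $G$ do not give uniqueness, even for $a=1$ and $\partial_1\Omega=\partial\Omega$.
\end{Remark}

\subsection{High-Frequency Test Functions}
In the rest of this section Assumption \ref{A2} holds, and the parameters are chosen anew. Fix $\sigma_1,\sigma_2$ and $\eps\in(0,1)$ with
\begin{equation}\label{par2}
1<\sigma_1<\sigma<\sigma_2,\qquad \sigma_2N<N+1-(N-1)\eps .
\end{equation}
For a large integer $L$, put $\ell=\lceil L^{1-\eps}\rceil$. The integer $k$ ranges over $L^2\le k\le2L^2$. We put $\mu=\sqrt{ik}$, so that $L/\sqrt2\le\operatorname{Re}\mu\le L$. Let $\mathcal P_\ell$ be the complex span of the spherical harmonics of degree at most $\ell$ on $\mathbb S^{N-1}$, with the $L^2$ norm of the normalized surface measure. Its dimension is at least $c\ell^{N-1}$.

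We equip $\widetilde\Omega$ with the analytic metric $a\,dx^2$. Let $\phi$ be the geodesic distance from a point $x_c\in\widetilde\Omega$, and suppose that $\{\phi<s_*\}\Subset\widetilde\Omega$ is a normal geodesic ball. Polar coordinates $(\theta,s)\in\mathbb S^{N-1}\times(0,s_*)$, with $s=\phi$, are then analytic.

\begin{Lemma}\label{wkb}
For every compact interval $I\subset(0,s_*)$ there are $c_0,C>0$ and $0<r<\min(1/2,\min I)$ with the following property. For $s_1\in I$, the shell $S=\{s_1\le\phi\le s_1+r\}$ has a connected neighbourhood $\mathcal U\subset\mathbb C^N$ such that, for large $L$ and each $k$, there is a linear map $P\mapsto A_{k,P}$ from $\mathcal P_\ell$ to the holomorphic functions on $\mathcal U$ satisfying, for $\|P\|=1$,
\[
\sup_{\mathcal U}|A_{k,P}|\le e^{C\ell},\qquad \max_S|A_{k,P}|\ge1,\qquad \sup_S|(ika-\Delta)w_{k,P}|\le e^{-c_0L}.
\]
Here $w_{k,P}=e^{-\mu(\phi-s_1)}A_{k,P}$.
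\end{Lemma}

\begin{proof}
In polar coordinates, $a^{-1}\Delta$ equals $\partial_s^2+b(\theta,s)\partial_s$ plus a differential operator in $\theta$, and all coefficients are analytic. Put $\omega=\exp(-\frac12\int_{s_1}^sb)$ and $\mathcal LV=\omega^{-1}a^{-1}\Delta(\omega V)$. Then
\[
(a^{-1}\Delta-\mu^2)\big(e^{-\mu(s-s_1)}\omega V\big)=e^{-\mu(s-s_1)}\omega\,(\mathcal LV-2\mu\,\partial_sV).
\]
Define $V_0=P(\theta)$, $V_{j+1}=\int_{s_1}^s\mathcal LV_j$, $V=\sum_{j=0}^J(2\mu)^{-j}V_j$ and $A_{k,P}=\omega V$. Then $\mathcal LV-2\mu\partial_sV=(2\mu)^{-J}\mathcal LV_J$. Also $A_{k,P}=P$ for $s=s_1$, which gives the lower bound.

We estimate $V_j$ in an analytic chart centred at an arbitrary point of the sphere. For small $r$, uniformly in this point and in $s_1\in I$, the coefficients of $\mathcal L$ and the function $\omega$ are holomorphic and bounded on the complex domain
\[
d:=2r-|\theta|_\infty-|s-s_1|>0 .
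\]
There $|V_0|\le e^{C\ell}$, since the harmonic extension of $P$ is a polynomial of degree at most $\ell$ bounded by $C\ell^N$ on the unit ball. If $f$ is holomorphic and $|f|\le d^{-j}$, Cauchy's inequalities on polydiscs of radius $d/(2j+4)$ give $|\mathcal Lf|\le C_1(j+1)^2d^{-j-2}$. Integration along the segment from $s_1$ to $s$ then gives $|\int_{s_1}^s\mathcal Lf|\le C_1(j+1)d^{-j-1}$. By induction,
\[
|V_j|\le e^{C\ell}C_1^jj!\,d^{-j}.
\]
Take $J=\lfloor cL\rfloor$ with $c$ small. Where $d\ge r/2$, we get $|(2\mu)^{-j}V_j|\le e^{C\ell-j}$ for $j\le J$, and $|(2\mu)^{-J}\mathcal LV_J|\le CL^2e^{C\ell-J}$. Since $\ell=o(L)$ and $S$ is connected, the lemma follows on returning to the variable $x$.
\end{proof}

We fix such a shell $S$. We shrink $\mathcal U$ so that it lies within distance $1$ of $S$, and so that $\phi$ is holomorphic and bounded on $\mathcal U$, with bounded gradient.

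\begin{Lemma}\label{cartan}
There is $r_0\in(0,1)$ with the following property. For large $L$ and each $A=A_{k,P}$ with $\|P\|=1$, there is a set $X\subset S$ of measure at most $C\ell(\log L)^2/L$ such that, for $x\in S\setminus X$,
\[
|A(x)|\ge e^{-L/\log L},\qquad |A(z)|\le|A(x)|\,e^{1+2L|z-x|}\quad(z\in\mathbb C^N,\ |z-x|\le r_0).
\]
\end{Lemma}

\begin{proof}
First let $v\le0$ be subharmonic in the disc $|\zeta|<4$, with $L^1$ norm $\|v\|$. In $|\zeta|<3$, it is the logarithmic potential of a positive measure of mass at most $C\|v\|$ plus a harmonic function. The $C^1$ norm of the latter on $|\zeta|\le2$ is at most $C\|v\|$. For $0<\rho\le1/2$ and $\zeta_0\in\mathbb C$ we have $\int_{-1}^1\log(1+\rho/|x-\zeta_0|)\,dx\le C\rho\log(1/\rho)$. Therefore
\begin{equation}\label{oned}
\int_{-1}^1|v|\,dx\le C\|v\|,\qquad
\int_{-1}^1\Big(\sup_{|\zeta|\le\rho}v(x+\zeta)-v(x)\Big)dx\le C\rho\log\frac1\rho\,\|v\| .
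\end{equation}

The function $U=\log|A|-C\ell\le0$ is plurisubharmonic on $\mathcal U$, and $\max_SU\ge-C\ell$. A sequence of nonpositive subharmonic functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Ho}. Hence the functions $U/\ell$ are bounded in $L^1_{\rm loc}(\mathcal U)$.

Cover $S$ by finitely many real cubes such that the concentric polydiscs of five times the radius are relatively compact in $\mathcal U$. Let $U_j(z)$ be the supremum of $U$ when each of the first $j$ coordinates of $z$ is moved in $\mathbb C$ by at most $\rho$. Then $U_j$ is plurisubharmonic and $U=U_0\le U_j\le0$. On each cube, apply the second inequality of \eqref{oned} to $U_{j-1}$ in the $j$th variable. Then use $|U_{j-1}|\le|U|$ and apply the first inequality in the other variables. Summing over $j$, we obtain the second of the bounds
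\[
\int_S|U|\,dx\le C\ell,\qquad \int_S(U_N-U)\,dx\le C\ell\rho\log\frac1\rho\quad(0<\rho\le2r_0),
\]
for a small $r_0$. The first bound follows from the first inequality of \eqref{oned} in all variables.

Let $X$ be the set where $|U|>L/\log L$, or where $U_N-U>L\rho$ for one of the $O(\log L)$ radii $\rho=2^j/L\le2r_0$, $j\ge0$. Chebyshev's inequality bounds its measure as stated. Outside $X$ both assertions hold, the second by taking the smallest of these radii with $\rho\ge|z-x|$.
\end{proof}

Next we show that multiplication by a test function cannot remove the low frequencies of $F$.

\begin{Lemma}\label{low}
Let $\delta,\vartheta>0$, and let $Q$ be a cube contained in $S\cap\{\phi<s_1+\delta\}$. For large $L$, the inequality
\[
\sum_{n\in\Z^N}e^{-2|n|^{1/\sigma}}\Big|\int_SFw_{k,P}\cas(n\cdot x)\,dx\Big|^2\ge e^{-3\delta L}
\]
holds for all $k$, all $P$ with $\|P\|=1$, and all $F$ with $\|F\|_{L^2(S)}\le1$ and $|\int_QF|\ge\vartheta$.
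\end{Lemma}

\begin{proof}
Write $w=w_{k,P}$ and extend $F$ and $Fw$ by zero outside $S$. Put $B=L^{\sigma_1}$ and fix $\tau\in(1/\sigma_1,1)$, so that $L=o(B^\tau)$. Let $\varphi$ be a function on $\R^N$ with $\int\varphi=1$ whose Fourier transform is supported in the unit ball and is of Gevrey order $1/\tau$. Then $|\varphi(y)|\le Ce^{-c|y|^\tau}$. Put $\varphi_B(y)=B^N\varphi(By)$, and let $v$ be the $2\pi$-periodization of $(Fw)*\varphi_B$. By Parseval's identity,
\begin{equation}\label{pars}
\|v\|_{L^2(Q)}^2\le C\sum_{|n|\le B}\Big|\int_SFw\cas(n\cdot x)\,dx\Big|^2 .
\end{equation}

Let $x\in Q\setminus X$, with $X$ from Lemma \ref{cartan}. Then
\begin{equation}\label{wlow}
|w(x)|\ge e^{-\delta L-L/\log L},
\end{equation}
and $|w(z)|\le|w(x)|e^{1+CL|z-x|}$ for complex $z$ with $|z-x|\le r_0$. Using the Schwarz lemma when $|y-x|\le1/L$, we deduce
\[
\Big|\frac{w(y)}{w(x)}-1\Big|\le CL|y-x|\,e^{CL|y-x|}\qquad(|y-x|\le r_0).
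\]
For large $L$ and $|y|\le1$ we have $CL|y|\le\frac c2|By|^\tau$. The points with $|y-x|>r_0$ and the other periods contribute $O(e^{CL-c'B^\tau})=o(1)$, because $S$ is a compact subset of $(0,2\pi)^N$. Hence
\[
\Big|\frac{v(x)}{w(x)}-(F*\varphi_B)(x)\Big|\le(|F|*\widetilde\varphi_B)(x)+o(1),\qquad
\widetilde\varphi_B(y)=CL|y|B^Ne^{-\frac c2|By|^\tau}.
\]

We integrate over $Q\setminus X$. We have $\|\widetilde\varphi_B\|_{L^1}\le CL/B\to0$ and $\int_X|F*\varphi_B|\le C|X|^{1/2}\to0$. Also $\int_QF*\varphi_B\to\int_QF$ uniformly for $\|F\|_{L^2}\le1$. So $|\int_{Q\setminus X}v/w|\ge\vartheta/2$ for large $L$, and \eqref{wlow} gives $\|v\|_{L^2(Q)}\ge e^{-\delta L-o(L)}$. The lemma follows from \eqref{pars}, since $B^{1/\sigma}=o(L)$.
\end{proof}

\subsection{Uniqueness for the Inverse Problem}
Write $\widehat G_k(x)=\int_0^TG(x,t)e^{-ikt}dt$, and let $(P_j)$ be an orthonormal basis of $\mathcal P_\ell$. For real $F,H\in L^2(S)$, put
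\[
\Phi_{k,j}(F,H)=\int_S(F\widehat G_k-H)\,w_{k,P_j}\,dx .
\]

\begin{Lemma}\label{detect}
Fix the shell $S$ and $\delta\in(0,r)$. Almost surely, for all $F,H\in L^2(S)$ such that $F$ does not vanish a.e.\ on $\{s_1<\phi<s_1+\delta\}$, we have
\[
\max_{k,j}|\Phi_{k,j}(F,H)|\ge e^{-4\delta L}\qquad\text{for all sufficiently large }L .
\]
\end{Lemma}

\begin{proof}
A nonzero multiple of each such pair belongs to one of the countably many sets
\[
\mathcal K=\Big\{(F,H):\ \|F\|_{L^2(S)}\le1,\ \|H\|_{L^2(S)}\le1,\ \Big|\int_QF\Big|\ge\vartheta\Big\},
\]
where $Q\subset\{s_1<\phi<s_1+\delta\}$ is a rational cube and $\vartheta>0$ is rational. It suffices to prove, almost surely, the lower bound $\frac12e^{-3\delta L}$ on one set $\mathcal K$ for large $L$.

\emph{Step 1: one pair.} For $k\ge1$, the random part of $\widehat G_k$ is
\[
2\pi\beta_k\sum_ne^{-|n|^{1/\sigma}}\zeta_{n,k}\cas(n\cdot x),\qquad \zeta_{n,k}=\tfrac{1-i}{2}(\xi_{n,k}+i\xi_{n,-k}).
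\]
The $\zeta_{n,k}$, $k\ge1$, are independent standard complex Gaussian variables. For fixed $(F,H)\in\mathcal K$, the vectors $(\Phi_{k,j})_j$ are therefore independent for different $k$, and each is a translate of a circular complex Gaussian vector. By Lemma \ref{low}, the linearity of $w_{k,P}$ in $P$, and $\beta_k=e^{-o(L)}$, their covariance matrices are at least $e^{-4\delta L}I$. The number of pairs $(k,j)$ is $n_L\ge cL^{N+1-(N-1)\eps}$. Bounding the joint density, we get
\begin{equation}\label{small2}
\mathbb P\Big(\max_{k,j}|\Phi_{k,j}(F,H)|\le e^{-3\delta L}\Big)\le e^{-2\delta Ln_L}.
\end{equation}

\emph{Step 2: a finite net.} Put $\Lambda=L^{\sigma_2}$. Divide $S$ into finitely many measurable pieces, each contained in a ball whose concentric complex ball of $e$ times the radius lies in $\mathcal U$. Let $\mathcal W_L$ be the space of functions that are polynomials of degree at most $3\Lambda$ on each piece. Then $\dim\mathcal W_L\le C\Lambda^N$.

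Almost surely $G\in X^\sigma$. Truncating the spatial Fourier series of $\widehat G_k$ at $|n|\le\Lambda$ then causes a uniform error at most $Ce^{-c\Lambda^{1/\sigma}}$, with constants independent of $k$, and $\Lambda^{1/\sigma}/L\to\infty$. For large $L$, both $w_{k,P_j}$ and its product with the truncated series are bounded by $e^{2\Lambda}$ on $\mathcal U$. Their Taylor polynomials approximate them on each piece within $Ce^{-\Lambda}$. Consequently, almost surely for large $L$, all the functions $w_{k,P_j}$ and $\widehat G_kw_{k,P_j}$ lie within $e^{-5L}$ of $\mathcal W_L$ in $L^2(S)$. Their norms in $L^2(S)$ are at most $Ce^{C\ell}\le e^L$.

Choose a non-random finite set $\mathcal K_L\subset\mathcal K$ such that the orthogonal projections onto $\mathcal W_L$ of any pair in $\mathcal K$ are within $e^{-6L}$ of those of a pair in $\mathcal K_L$. This can be done with $\#\mathcal K_L\le\exp(CL\Lambda^N)$. By the preceding paragraph, the values of $\Phi_{k,j}$ at two such pairs differ by at most $Ce^{-5L}$.

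By \eqref{par2} we have $\Lambda^N=o(n_L)$. Thus \eqref{small2} and the Borel--Cantelli lemma show that almost surely $\max_{k,j}|\Phi_{k,j}|>e^{-3\delta L}$ on $\mathcal K_L$ for all large $L$. Since $\delta<1$, the bound $\frac12e^{-3\delta L}$ on $\mathcal K$ follows.
\end{proof}

\begin{Theorem}\label{uni}
Suppose that Assumption \ref{A2} holds. Almost surely, $G=G_0+R_\sigma$ has the following property. Let $\partial_1\Omega\subset\partial\Omega$ be nonempty and relatively open, and let $F\in L^2(\Omega)$. Let $u$ solve \eqref{prb1}, with the zero initial value replaced by an arbitrary one in $L^2(\Omega)$. If $u=0$ on $\partial_1\Omega\times(0,T)$, then $F=0$ and $u=0$. In particular, the measurement \eqref{prb2} determines $F$.
\end{Theorem}

\begin{proof}
We work on the event on which Lemma \ref{detect} holds for all admissible rational $x_c$, $s_1$, $\delta$ and all intervals $I$ with rational endpoints. This event has probability one and does not depend on $\partial_1\Omega$.

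Take a ball $B_0\subset\widetilde\Omega$ centred on $\partial_1\Omega$ with $B_0\cap\partial\Omega\subset\partial_1\Omega$. Extend $u$ and $F$ by zero to $\Omega_1=\Omega\cup B_0$. The Cauchy data vanish on $B_0\cap\partial\Omega$, so the equation holds in $\Omega_1\times(0,T)$. Multiply it by $e^{-ikt}$ and integrate in time. With $\widehat u_k=\int_0^Tue^{-ikt}dt$, we obtain
\begin{equation}\label{ell}
(ika-\Delta)\widehat u_k=F\widehat G_k-H\ \text{ in }\Omega_1,\qquad H=a\,\big(u(\cdot,T)-u(\cdot,0)\big).
\end{equation}
Here $H$ does not depend on $k$, and $\|\widehat u_k\|_{L^2}\le C$.

Let $O$ be the largest open subset of $\Omega_1$ such that $F=0$ in $O$ and $u=0$ in $O\times(0,T)$. It contains $B_0\setminus\overline\Omega\ne\emptyset$. Suppose that $O\ne\Omega_1$. Since $\Omega_1$ is connected, $O$ has a boundary point in $\Omega_1$. Choose a rational $x_c\in O$ near that point, and let $s_0>0$ be its geodesic distance from $\Omega_1\setminus O$. If $x_c$ is close enough, then $\{\phi<3s_0\}\Subset\Omega_1$ is a normal ball.

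Take an interval $I\subset(0,2s_0)$ with rational endpoints that contains $s_0$ in its interior. Let $r,c_0$ be given by Lemma \ref{wkb}, and put $c_1=\min(c_0,r/3)$. Choose rational numbers $\delta\in(0,c_1/4)$ and $s_1\in I$ with $s_1<s_0<s_1+\delta$.

The function $F$ does not vanish a.e.\ on $\{s_1<\phi<s_1+\delta\}$. Otherwise $u$ would solve the homogeneous equation in $\{\phi<s_1+\delta\}\times(0,T)$ and vanish for $\phi<s_0$. A solution of a parabolic equation with smooth coefficients that vanishes on a nonempty open set for $0<t<T$ vanishes on the whole connected domain for $0<t<T$ (see \cite{SS}). So the ball $\{\phi<s_1+\delta\}$ would lie in $O$, contrary to the definition of $s_0$.

Let $\chi$ be a smooth real function of $\phi$ that equals $1$ for $s_1\le\phi\le s_1+r/2$ and has compact support in $\mathcal U\cap\{\phi<s_1+r\}$. We test \eqref{ell} with $\chi w$, where $w=w_{k,P_j}$. Since $u$, $F$ and $H$ vanish for $\phi<s_0$,
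\[
\Phi_{k,j}(\chi F,\chi H)=\int_S\widehat u_k\big(\chi(ika-\Delta)w-2\nabla\chi\cdot\nabla w-w\Delta\chi\big)\,dx .
\]
On the part of $S$ where $\chi$ is not locally constant we have $\phi\ge s_1+r/2$, and so $|w|+|\nabla w|\le e^{-rL/3}$ for large $L$. Together with Lemma \ref{wkb}, this gives $|\Phi_{k,j}(\chi F,\chi H)|\le Ce^{-c_1L}$ for all $k,j$. As $4\delta<c_1$, this contradicts Lemma \ref{detect}. Hence $O=\Omega_1$, which completes the proof.
\end{proof}

\section{Consequences for the Reconstruction of the Source Term}\label{sec:rec}
\subsection{Admissible Sources}
The admissible set used in \cite{SBS} is
\[
\mathcal F=\{F\in L^2(\Omega):\ 0<d_1\le F\le d_2,\ \|F\|_{L^2(\Omega)}\le d_3\}.
\]
These bounds do not restore uniqueness. Even an inclusion of full contrast can be hidden within $\mathcal F$, if its volume is small.

\begin{Corollary}
Under Assumption \ref{A1}, the following holds almost surely. Let $F^*$ satisfy $d_1+\delta\le F^*\le d_2-\delta$ for some $\delta>0$, and $\|F^*\|_{L^2}<d_3$. Let $E\subset\Omega$ be compact. Then there is $\delta'>0$ such that every $F_1$ on $E$ with $d_1\le F_1\le d_2$ and $\|F_1-F^*\|_{L^1(E)}<\delta'$ extends to a source in $\mathcal F$ that has the same data as $F^*$ on $\partial\Omega\times(0,T)$.
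\end{Corollary}

\begin{proof}
Choose an open $D$ with $E\subset D\Subset\Omega$. Put $F_2=(F_1-F^*)\mathbf 1_E$ and take $F^*+F_2+\mathcal C(F_2G)$. By Theorem \ref{non} it has the same data as $F^*$, and the last term vanishes on $E$ and is bounded by $C\delta'$. Also $\|F_2\|_{L^2}^2\le d_2\delta'$. So all the constraints hold for small $\delta'$.
\end{proof}

\subsection{Optimization Algorithms}
Let $K:L^2(\Omega)\to L^2(\partial_1\Omega\times(0,T))$ map $F$ to the trace of the solution of \eqref{prb1}. Given an initial guess $F_0$, consider on $L^2(\Omega)$ the functional
\[
J_\gamma(F)=\tfrac12\|KF-\widetilde u\|^2+\tfrac\gamma2\|F-F_0\|^2,\qquad\gamma>0,
\]
and its minimizer $F_\gamma$. This is the functional of \cite{SBS}, with the misfit taken over all of $\partial_1\Omega$. The conjugate gradient algorithm of \cite{SBS}, started at $F^0=F_0$, has the form
\[
F^{m+1}=F^m-\alpha^md^m,\qquad d^m=J'_{\gamma^m}(F^m)+\beta^md^{m-1},\qquad d^{-1}=0,
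\]
with scalar parameters $\alpha^m,\beta^m,\gamma^m$.

\begin{Corollary}\label{tik}
\textup{(i)} Under Assumption \ref{A2}, almost surely $F_\gamma\to F^*$ in $L^2(\Omega)$ as $\gamma\to0$, for all $F^*,F_0\in L^2(\Omega)$ and exact data $\widetilde u=KF^*$.

\textup{(ii)} Suppose that Assumption \ref{A1} holds and $G_0\in C(\overline{\Omega_T})$. Almost surely there is a closed subspace $\mathcal V\subset L^2(\Omega)$, consisting of functions continuous in $\Omega$, such that all $F_\gamma$ and $F^m$ lie in $F_0+\mathcal V$, for all data and all choices of the parameters. The same is true of their weak limits. If $F^*-F_0$ has no continuous representative in $\Omega$, all these functions stay at least a fixed positive $L^2$ distance from $F^*$.
\end{Corollary}

\begin{proof}
For exact data, $F_\gamma$ converges to the solution of $KF=\widetilde u$ nearest to $F_0$ (see \cite{EHN}). So (i) follows from Theorem \ref{uni}.

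For (ii), put $\mathcal V=\overline{\Ran K^*}$. Since $J_\gamma'(F)=K^*(KF-\widetilde u)+\gamma(F-F_0)$, we have $F_\gamma\in F_0+\mathcal V$, and by induction $F^m\in F_0+\mathcal V$. Integration by parts gives $K^*g=Y_\lambda$, where $\lambda$ solves the homogeneous adjoint equation with $\lambda(\cdot,T)=0$ and Neumann data $g\mathbf 1_{\partial_1\Omega}$. This $\lambda$ belongs to $\mathcal S(D)$ for every open $D\Subset\Omega$, so $Y_\lambda$ is continuous in $\Omega$. For compact $E\subset\Omega$, Theorem \ref{obs} gives
\[
\sup_E|Y_\lambda|\le C\sup_E\lambda^*\le C_E\|Y_\lambda\|_{L^2(\Omega)} .
\]
Thus a sequence in $\Ran K^*$ that converges in $L^2(\Omega)$ converges locally uniformly, and every element of $\mathcal V$ is continuous. The remaining statements hold because $F_0+\mathcal V$ is weakly closed.
\end{proof}

\begin{Remark}
Measure and category give opposite answers. Let $a$ be as in Assumption \ref{A2}, and let $\mathcal N$ be the set of $G\in C^l(\overline{\Omega_T})$, $0\le l<\infty$, for which $K$ is not injective. Take a sequence $(f_j)$ dense in the unit sphere of $L^2(\Omega)$. Then $\mathcal N$ is the union over $j$ of the sets of $G$ for which some $F\in\ker K$ has $\|F\|\le1$ and $(F,f_j)\ge1/2$. These sets are closed, by weak compactness. The complement of $\mathcal N$ is dense, since by Theorem \ref{uni} it almost surely contains $G_0+R_\sigma/j$ for each polynomial $G_0$, each $j\in\mathbb N$ and $1<\sigma<1+1/N$. So $\mathcal N$ is meagre, although it is prevalent by Theorem \ref{non}.
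\end{Remark}

\section{Conclusions}\label{sec:concl}
We have studied the identification of $F$ in \eqref{prb1}--\eqref{prb2} for a typical known factor $G=G_0+R_\sigma$. For real analytic $a$ and $G_0\in X^\sigma$, uniqueness holds almost surely when $1<\sigma<1+1/N$ and fails almost surely when $\sigma>1+1/N$. The critical order is $3/2$ in two dimensions and $4/3$ in three. Above it, analyticity of $a$ is not needed, and even measurements on the whole boundary leave $F$ arbitrary on any given compact subset of $\Omega$. For continuous $G$ in this range, the unconstrained Tikhonov and conjugate gradient methods then retain the discontinuities of the initial guess.

These results hold with probability one and make no claim about an individual factor, such as those in the experiments of \cite{SBS}. We have not settled the critical order itself. Uniqueness below it also remains open for non-analytic $a$ and for finitely many observation points.

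\end{document}
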